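# A necessary and sufficient condition for the Bernstein–von Mises theorem in i.i.d. shift models

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Le Cam (1986) records a question of Blackwell: which conditions are necessary and sufficient for posterior distributions to be approximately Gaussian? Theorem 2 of that report gives an answer under restrictions. One of them, (B2), requires that after a nonrandom change of scale the covariance matrices of the approximations neither explode nor collapse. The conditions of that theorem concern the whole sample, and one of them postulates the existence of good estimates. The report ends with a second question, whether there are natural i.i.d. models that are locally asymptotically mixed normal (LAMN) without being locally asymptotically normal (LAN).

We answer the first question for i.i.d. observations from a *shift model*. This is a family generated by an action of $\mathbb R^k$ on the sample space, with $k$ fixed. We assume only that the family is identifiable and continuous in Hellinger distance. The class contains every location family with a density, and linear regression with random covariates and an arbitrary error density.

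The answer is that **posterior distributions are asymptotically Gaussian if and only if Gaussian priors are asymptotically conjugate for a single observation**. No rate of convergence, derivative, moment, test or preliminary estimate is assumed. The covariance matrices may be random, and there need not be any nonrandom normalization that controls them.

We then determine, from the Hellinger distance alone, when (B2) can be arranged and when the covariance can be taken nonrandom. For regression whose errors have finite Fisher information, the criterion says that either the errors are exactly normal or the covariates satisfy Lévy's condition for attraction to the normal law. Finally, we answer the second question and characterize the possible LAMN limits of i.i.d. models. This last result is the only one that does not require the shift structure. We do not claim an answer to Blackwell's question for arbitrary families.

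The closest earlier converse results known to us, besides Le Cam's, are those of Ghosh, Ghosal and Samanta (1994) and Ghosal, Ghosh and Samanta (1995). They characterize the convergence of posteriors through the limiting likelihood ratio process. They work under the conditions of Ibragimov and Has'minskii (1981), which supply a nonrandom rate, tail bounds and a limit. Strasser (1985) and Janssen (1986) study the local limits of i.i.d. and translation invariant experiments, also with nonrandom rates. Brunel (2026) gives weak sufficient conditions for log-concave posteriors. Lee, Choi and Chae (2025) study repeated Gaussian approximation of Bayes' rule in regular models. Our theorem is closer in form to the characterization of asymptotic normality of Student's statistic by Giné, Götze and Mason (1997), where the norming is also random.

Section 2 states the main theorem and Section 3 collects four lemmas. Section 4 proves necessity. Sufficiency follows Le Cam's division into steps: the local step is in Section 5, and the semi-local and global steps are in Section 6. Section 7 treats the covariance matrices. Section 8 treats regression and mixed normal limits.

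## 2. Notation and statement of the main theorem

Let $\mathbf X$ be a standard Borel space and $(\theta,x)\mapsto\tau_\theta x$ a measurable action of $\mathbb R^k$ on it. Let $p_0$ be a probability measure on $\mathbf X$ and $p_\theta$ its image under $\tau_\theta$. The law of $n$ independent observations is $P_\theta^n$.

For finite positive measures, $\|P-Q\|$ is the $L_1$-norm and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. For probability measures, $2h^2\le\|P-Q\|\le2\sqrt2\,h$. Put $h(t)=h(p_0,p_t)$. Our assumptions are the following.

(S1) $h(t)>0$ for $t\ne0$.

(S2) $h(t)\to0$ as $t\to0$.

Since $h(p_s,p_t)=h(t-s)$, the function $h$ is even, subadditive and continuous. The family is therefore dominated and has jointly measurable densities.

"Gaussian" will mean nondegenerate Gaussian. For a probability measure $F$ on $\mathbb R^k$, let
$$d(F)=\inf\{\|F-H\|:\ H\text{ Gaussian}\}.$$
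The infimum can be taken over a countable set, so near-minimizers can be chosen measurably. For a finite joint measure $S(dx,d\theta)=S'(dx)F_x(d\theta)$, put
$$D(S)=\int d(F_x)\,S'(dx).$$
When $S=P_\theta^n(dx)\mu(d\theta)$ we write $D_n(\mu)$ for $D(S)$ and $F_{x,n}$ for the posterior.

The criterion involves one observation. For $\Sigma$ positive definite let $G_\Sigma=N(0,\Sigma)$. Draw $\theta$ from $G_\Sigma$ and $X$ from $p_\theta$, and let $G_{\Sigma,X}$ be the posterior. Define
$$I(\Sigma)=\int h^2(t)\,G_\Sigma(dt),\qquad \Delta(\Sigma)=E\inf_{H\text{ Gaussian}}h^2(G_{\Sigma,X},H).$$
The first quantity measures the information in one observation at the scale $\Sigma$. The second measures the failure of $G_\Sigma$ to be conjugate. We have $I(\Sigma)>0$, and $I(\Sigma)\to0$ as $\Sigma\to0$.

Call a prior density *regular at* $\theta_0$ if it is continuous and positive at $\theta_0$ and is bounded by a multiple of $(1+|\theta|)^{-k-1}$.

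**Theorem 1.** *For a shift model satisfying (S1) and (S2), the following are equivalent.*

*a) $\Delta(\Sigma)/I(\Sigma)\to0$ as $\Sigma\to0$.*

*b) $D_n(\mu)\to0$ for some absolutely continuous probability measure $\mu$.*

*c) $D_n(\mu)\to0$ for every such $\mu$.*

*d) $\int d(F_{x,n})P_{\theta_0}^n(dx)\to0$ for some $\theta_0$ and some prior regular at $\theta_0$.*

*e) The same holds for every $\theta_0$ and every prior regular at $\theta_0$.*

*When these hold, any Gaussian approximations $N(T_n,\Gamma_n^{-1})$ in (e) have the property that $(T_n-\theta_0)'\Gamma_n(T_n-\theta_0)$ converges in law to $\chi_k^2$ under $P_{\theta_0}^n$.*

In (a) the matrix $\Sigma$ tends to zero in norm, with no restriction on its shape.

## 3. Four lemmas

The letter $C$ denotes constants that depend only on $k$. We write $|t|_\Sigma=(t'\Sigma^{-1}t)^{1/2}$. *Standard coordinates* for $\Sigma$ are linear coordinates in which $G_\Sigma$ becomes the standard Gaussian measure $G$. The space of polynomials of degree at most two on $\mathbb R^k$ is $\mathcal Q$.

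**Lemma 1.** *For finite joint measures, $D(S)\le D(\tilde S)+4\|S-\tilde S\|$.*

*Proof.* We have $\int\|F_x-\tilde F_x\|S'(dx)\le\|S-\tilde S\|+\|S'-\tilde S'\|$. Since $d\le2$, we also have $\int d(\tilde F_x)S'(dx)\le D(\tilde S)+2\|S'-\tilde S'\|$. ∎

Let
$$h^*(t)=\max_{0\le s\le1}h(st),\qquad K_r=\{t:h^*(t)\le r\}.$$
The function $h^*$ is also even, subadditive and continuous. Since $h$ has a positive minimum on every sphere about zero, the sets $K_r$ are compact neighborhoods of zero for small $r$, and they shrink to $\{0\}$.

**Lemma 2.** *For all $\Sigma$ and $t$,*
$$h^2(t)\le CI(\Sigma)(1+|t|_\Sigma^2),\qquad I(\Sigma)\le C\max_{|t|_\Sigma\le1}h^2(t).\tag{1}$$
*For small $r$ there is an ellipsoid $E_r$, centered at zero, with $K_r\subset E_r\subset K_{Cr}$.*

*Proof.* Use standard coordinates. For $|t|\le1$, average $h(t)\le h(s)+h(s-t)$ over $s$ uniform in the unit ball. The laws of $s$ and $s-t$ are at most $CG$, so $h^2(t)\le CI(\Sigma)$. For general $t$, subadditivity gives $h(t)\le(1+|t|)\max_{|s|\le1}h(s)$. This proves (1).

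A point of the convex hull of $K_r$ is a convex combination of $k+1$ points of $K_r$. Hence $h^*\le(k+1)r$ on the hull. John's theorem gives a centered ellipsoid that contains the hull and lies in $\sqrt k$ times the hull. Subadditivity completes the proof. ∎

Let $\mathcal C\subset L_2(G)$ be the cone of nonnegative multiples of the functions $(dH/dG)^{1/2}$, $H$ Gaussian. Its nonzero elements are the square integrable functions $e^q$, $q\in\mathcal Q$. If $F\ll G$ is a probability measure and $z=(dF/dG)^{1/2}$, then
$$\inf_Hh^2(F,H)\le\operatorname{dist}^2(z,\mathcal C)\le2\inf_Hh^2(F,H)\le d(F).\tag{2}$$
Indeed, if $\alpha$ is the supremum of the affinities of $F$ with Gaussian measures, the first two terms are $1-\alpha$ and $1-\alpha^2$. Let $\Pi$ be the orthogonal projection of $L_2(G)$ onto $\mathcal Q^\perp$.

**Lemma 3.** *For every $w\in L_2(G)$,*
$$\big|\operatorname{dist}(1+w,\mathcal C)-\|\Pi w\|_2\big|\le C\|w\|_2^2.$$

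*Proof.* Both terms are at most $\|w\|_2$, so we may suppose that $\|w\|_2$ is small.

For $q\in\mathcal Q$ we have $|q(t)|\le C\|q\|_2(1+|t|^2)$. Hence $\|e^q-1-q\|_2\le C\|q\|_2^2$ when $\|q\|_2$ is small. Taking $q=w-\Pi w$ gives the upper bound on the distance.

If $e^q\to1$ in $L_2(G)$, then $q\to0$ in probability, and therefore in norm because $\mathcal Q$ has finite dimension. Thus $\|\Pi z\|_2\le C\|z-1\|_2^2$ for $z\in\mathcal C$ near $1$. In computing the distance we may restrict to $\|z-1\|_2\le2\|w\|_2$. For such $z$,
$$\|1+w-z\|_2\ge\|\Pi w\|_2-\|\Pi z\|_2\ge\|\Pi w\|_2-C\|w\|_2^2.\qquad∎$$

**Lemma 4.** *Let $F$ be a probability measure with density proportional to $e^{q(t)}1\{|t|\le4R\}$, where $q\in\mathcal Q$. Then $d(F)\le CF\{|t|>R\}$.*

*Proof.* Take $R=1$ and put $\beta=F\{|t|>1\}$. We may suppose $\beta<1/50$.

Let $u$ be a unit eigenvector of the Hessian of $q$, with eigenvalue $\lambda$. Then
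$$e^{q(t+3u)}+e^{q(t-3u)}\ge2e^{9\lambda/2}e^{q(t)}.$$
Integration over $|t|\le1$ gives $\beta\ge2e^{9\lambda/2}(1-\beta)$, which forces $\lambda<-1$. So $e^q$ is proportional to the density of a Gaussian measure $H$ whose covariance is at most the identity.

Write $H\{|t|\le1\}=\Phi(a)$, where $\Phi$ is the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) gives $H\{|t|\le4\}\ge\Phi(a+3)$. Therefore
$$\beta\ge1-\frac{\Phi(a)}{\Phi(a+3)}\ge\frac{1-\Phi(a)}C.$$
The last inequality holds because the ratio of $1-\Phi(a)/\Phi(a+3)$ to $1-\Phi(a)$ is positive, continuous, and tends to $1$ at $\pm\infty$. Finally, $\|F-H\|=2H\{|t|>4\}\le2(1-\Phi(a))$. ∎

## 4. Necessity of the condition

The next inequality shows that departures from conjugacy contributed by different observations cannot cancel.

**Proposition 1.** *There is an $\epsilon_0>0$, depending only on $k$, such that if $\epsilon=nI(\Sigma)\le\epsilon_0$, then*
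$$n\Delta(\Sigma)\le C\big[D_n(G_\Sigma)+\epsilon^{3/2}\big].$$

*Proof.* Use standard coordinates and let $m=\int p_t\,G(dt)$. By continuity, $m$ dominates every $p_t$. Put
$$z_x(t)=\Big(\frac{dp_t}{dm}(x)\Big)^{1/2},\qquad a(t)=\int z_x(t)\,m(dx),\qquad v_x=z_x-a.$$
Thus $z_x^2$ is the density of the posterior with respect to $G$. Convexity of $h^2$ and (1) give
$$b(t):=\int v_x^2(t)\,m(dx)=1-a^2(t)\le2h^2(p_t,m)\le CI(\Sigma)(1+|t|^2).\tag{3}$$

In this proof $X_1,\dots,X_n$ are independent with law $m$. Write $v_j=v_{X_j}$, $W=\sum_jv_j$ and $\Psi=\prod_jz_{X_j}$. For fixed $t$, the terms in the expansion of $\prod_j(a+v_j)$ are orthogonal. Hence
$$E(\Psi-1-W)^2=(1-a^n)^2+(1-a^{n-1})^2nb+\sum_{l\ge2}\binom nl a^{2(n-l)}b^l\le3(nb)^2.$$
Here we used $1-a^n\le\min(1,nb)$, and the fact that the last sum is the probability that a binomial $(n,b)$ variable is at least two. Integration in $t$ gives $E\|\Psi-1-W\|_2^2\le C\epsilon^2$.

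The function $\Psi$ is proportional to the square root of the posterior density after $n$ observations. Also, $\|\Psi\|_2^2$ is the density of the marginal law of these observations with respect to $m^n$. By (2), $E\operatorname{dist}^2(\Psi,\mathcal C)\le D_n(G_\Sigma)$.

Put $\phi(w)=\operatorname{dist}^2(1+w,\mathcal C)$. Then $\sqrt\phi$ is 1-Lipschitz and $\phi(w)\le\|w\|_2^2$. We obtain
$$E\phi(W)\le2D_n(G_\Sigma)+C\epsilon^2.$$
Since $\|1-a\|_2\le CI(\Sigma)$, inequality (2) also gives $n\Delta(\Sigma)\le2nE\phi(v_1)+C\epsilon^2$. It remains to prove that
$$nE\phi(v_1)\le C\big[E\phi(W)+\epsilon^{3/2}\big].\tag{4}$$

The $v_j$ are centered and $nE\|v_1\|_2^2\le C\epsilon$. Call $v_j$ *large* if $\|v_j\|_2>\epsilon^{1/4}$, and let $p$ be the probability of this event. Then $np\le C\sqrt\epsilon$, which is at most $1/2$ if $\epsilon_0$ is small.

Let $A_j$ be the event that $v_j$ is the only large term. Integrate
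$$\phi(v_j)\le2\phi(W)+2\|W-v_j\|_2^2$$
over $A_j$ and sum over $j$. Independence and $(1-p)^{n-1}\ge1/2$ give
$$nE[\phi(v_1);\,v_1\text{ large}]\le4E\phi(W)+Cnp\,\epsilon\le4E\phi(W)+C\epsilon^{3/2}.$$

Now let $v_j'$ equal $0$ when $v_j$ is large and $v_j$ otherwise, and put $W'=\sum_jv_j'$. Then
$$n\|Ev_1'\|_2\le C\epsilon^{3/4},\qquad nE\|v_1'\|_2^4\le C\epsilon^{3/2}.$$
For centered i.i.d. vectors $y_j$ in a Hilbert space, $E\|\sum y_j\|^4\le nE\|y_1\|^4+3(nE\|y_1\|^2)^2$. It follows that $E\|W'\|_2^4\le C\epsilon^{3/2}$. Independence gives $nE\|\Pi v_1'\|_2^2\le E\|\Pi W'\|_2^2$. Two applications of Lemma 3 therefore yield
$$nE\phi(v_1')\le2E\|\Pi W'\|_2^2+C\epsilon^{3/2}\le4E\phi(W')+C\epsilon^{3/2}.$$
Finally, $W'=W$ unless some term is large, so
$$E\phi(W')\le E\phi(W)+np\,E\Big\|\sum_{j\ge2}v_j'\Big\|_2^2\le E\phi(W)+C\epsilon^{3/2}.$$
This proves (4). ∎

To pass between a fixed prior and the priors $G_\Sigma$, we add an artificial observation $y$. Let $\mu$ have density $\pi$, and let $\xi$ be an independent variable with law $G_\Sigma$. Consider two joint laws of $(x,y,\theta)$. In both, $x$ has law $P_\theta^n$ given $(\theta,y)$.

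- Under $A_\Sigma$, the parameter $\theta$ has law $\mu$ and $y=\theta+\xi$.
- Under $B_\Sigma$, the variable $y$ has law $\mu$ and $\theta=y+\xi$.

Regard $(x,y)$ as the data. The shift structure gives $D(B_\Sigma)=D_n(G_\Sigma)$. Also,
$$\|A_\Sigma-B_\Sigma\|=\omega(\Sigma):=\int\|\pi-\pi(\cdot+s)\|_1\,G_\Sigma(ds)\to0\quad\text{as }\Sigma\to0.\tag{5}$$

*Proof that (b) implies (a).* Under $A_\Sigma$ one may draw $x$ first, then $\theta$ from $F_{x,n}$, and then $y$. Replace $F_{x,n}$ by a nearly optimal Gaussian measure. The posterior given $(x,y)$ then becomes exactly Gaussian. Lemma 1 yields
$$D_n(G_\Sigma)\le4[D_n(\mu)+\omega(\Sigma)].\tag{6}$$
Fix $\epsilon\le\epsilon_0$, let $\Sigma\to0$, and take $n=\lfloor\epsilon/I(\Sigma)\rfloor$. Proposition 1 and (6) give $\limsup\Delta(\Sigma)/I(\Sigma)\le C\sqrt\epsilon$. Let $\epsilon\to0$. ∎

## 5. The local part of the converse

Call a family of positive measures $\{Q_t\}$ *log-quadratic* if $Q_t(dy)=e^{q_y(t)}\lambda(dy)$, where $q_y\in\mathcal Q$ and $\lambda$ does not depend on $t$.

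Condition (a) immediately provides a log-quadratic approximation for one observation. The difficulty is that the total mass of this approximation depends on $t$, and the error in the mass is multiplied by $n$ in a product. We deal with this by smoothing the mass over a scale much larger than the one of interest.

**Proposition 2.** *Assume (a). For every $B,\gamma>0$ there is a $\sigma>0$ with the following property. Let $E$ be a centered ellipsoid of diameter at most $\sigma$, and let $n\max_Eh^2\le B$. Then there are a probability measure $\nu$ on an auxiliary space and a log-quadratic family $\{Q_t\}$ such that*
$$\sup_{t\in E}\|P_t^n\otimes\nu-Q_t\|\le\gamma.$$

*Proof.* Let $L\ge1$. Choose $\Sigma$ so that $E=\{|t|_\Sigma\le1/L\}$, and use standard coordinates. By (1) and subadditivity, $I=I(\Sigma)$ satisfies
$$nI\le CL^2B.\tag{7}$$
Let $m$ and $z_x$ be as in Section 4. Choose Gaussian measures $H_x$ with
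$$\delta:=\int h^2(G_{\Sigma,x},H_x)\,m(dx)\le\Delta(\Sigma)+I^2.$$
By (3), $\int h^2(G_{\Sigma,x},G)\,m(dx)=\int h^2(p_t,m)\,G(dt)\le CI$. Hence $\delta\le CI$ and $\int h^2(H_x,G)\,m(dx)\le CI$.

Put $g_x=dH_x/dG$, $r_t(dx)=g_x(t)m(dx)$ and $\Lambda(t)=\|r_t\|$. Then
$$\int h^2(p_t,r_t)\,G(dt)=\delta,\qquad\int|\Lambda-1|\,dG\le C\sqrt\delta.\tag{8}$$
With $w_x=\sqrt{g_x}-1$, we have
$$g_x=1+2(w_x-\Pi w_x)+2\Pi w_x+w_x^2.$$
The second term belongs to $\mathcal Q$, and Lemma 3 gives $\|\Pi w_x\|_2\le C\|w_x\|_2^2$. Integration in $x$ produces a polynomial $q\in\mathcal Q$ such that
$$\int|\Lambda-1-q|\,dG\le CI.\tag{9}$$

Now let $\nu_1=N(0,\frac12\mathrm{Id})$ and define
$$\tilde r_t(dx,du)=\nu_1(du)\,(\tau_ur_{t-u})(dx).$$
This family is log-quadratic, since its density with respect to $\nu_1(du)(\tau_um)(dx)$ is $g_{\tau_{-u}x}(t-u)$. The density of $t-u$ with respect to $G$ is
$$\kappa_t(s)=2^{k/2}\exp\{-\tfrac12|s|^2+2s't-|t|^2\}.$$
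For $|t|\le1$, this function and its derivatives in $t$ of order at most three are bounded uniformly in $s$. Since $p_t=\tau_up_{t-u}$, (8) gives
$$h^2(p_t\otimes\nu_1,\tilde r_t)=\int h^2(p_s,r_s)\kappa_t(s)\,G(ds)\le C\delta,\qquad|t|\le1.$$

The mass of $\tilde r_t$ is $M(t)=\int\Lambda\kappa_t\,dG$. By (8), the function $M-1$ and its first two derivatives are bounded by $C\sqrt\delta$ on the unit ball. The function $t\mapsto\int q\kappa_t\,dG$ belongs to $\mathcal Q$, so (9) bounds the third derivatives of $M$ there by $CI$. Let $T$ be the Taylor polynomial of order two of $M-1$ at zero. For $|t|\le1$,
$$|T(t)|\le C\sqrt\delta,\qquad|M(t)-1-T(t)|\le CI|t|^3.$$

The family $\hat r_t=e^{-T(t)}\tilde r_t$ is still log-quadratic, and it satisfies
$$\eta(t):=h^2(p_t\otimes\nu_1,\hat r_t)+\big|\,\|\hat r_t\|-1\big|\le C(\delta+I|t|^3).$$
By (7),
$$\sup_{t\in E}n\eta(t)\le\frac{CB}L+CL^2B\Big[\frac{\Delta(\Sigma)}{I(\Sigma)}+I(\Sigma)\Big].$$
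The right side can be made arbitrarily small by choosing first $L$ and then $\sigma$.

Take $Q_t=\hat r_t^{\,\otimes n}$ and $\nu=\nu_1^{\otimes n}$. The mass of $\hat r_t$ and its affinity with $p_t\otimes\nu_1$ are both within $\eta(t)$ of one. Masses and affinities multiply under products. Hence $\|P_t^n\otimes\nu-Q_t\|\le C\sqrt{n\eta(t)}$ whenever $n\eta(t)\le1$. ∎

**Proposition 3.** *Assume (a). If $\Sigma_n\to0$ and $nI(\Sigma_n)$ is bounded, then $D_n(G_{\Sigma_n})\to0$.*

*Proof.* Use standard coordinates and fix $R$. By (1), Proposition 2 applies to $\{|t|\le4R\}$ with errors $\gamma_n\to0$. Put
$$S=G(dt)\,P_t^n\otimes\nu,\qquad\tilde S=1\{|t|\le4R\}\,G(dt)\,Q_t.$$
Then $D(S)=D_n(G_{\Sigma_n})$ and $\|S-\tilde S\|\le\gamma_n+G\{|t|>4R\}$. Lemma 4 applies to the posteriors of $\tilde S$ and gives
$$D(\tilde S)\le C\tilde S\{|t|>R\}\le C(1+\gamma_n)G\{|t|>R\}.$$
Apply Lemma 1, let $n\to\infty$, and then let $R\to\infty$. ∎

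## 6. The semi-local and global steps

We next show that $\theta$ can be located at the scale where Proposition 3 applies. The metric dimension argument of Le Cam (1986, Section 5) is not available, because the number of translates of $K_r$ needed to cover $K_{2r}$ may be unbounded as $r\to0$. We use instead the finite dimension of $\mathcal Q$. The construction combines the successive refinement of Le Cam (1973) with the minimum distance estimate of Yatracos (1985).

**Lemma 5.** *Assume (a). There are $r_0,c>0$ such that $h(t)\ge ch^*(t)$ whenever $h^*(t)\le r_0$.*

*Proof.* Otherwise there is a sequence of nonzero points $t$ along which $r=h^*(t)\to0$ and $h(t)/r\to0$. Let $n=\lfloor r^{-2}\rfloor$ and choose $s\in[0,1]$ with $h(st)=r$. Apply Proposition 2 to $E_r$, with errors tending to zero.

Since $nh^2(t)\to0$, we have $\|Q_{\pm t}-Q_0\|\to0$. Thus $\ell(u)=\log(dQ_{ut}/dQ_0)$ tends to zero in $Q_0$-measure at $u=\pm1$. It is quadratic in $u$ and vanishes at zero, so $\ell(s)$ also tends to zero in $Q_0$-measure. The masses of $Q_0$ and $Q_{st}$ tend to one. Therefore $\|Q_{st}-Q_0\|\to0$, and hence $\|P_{st}^n-P_0^n\|\to0$. But the affinity of these last two measures is $(1-r^2)^n$, which tends to $e^{-1}$. ∎

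**Lemma 6.** *Assume (a). There are $r_1,A>0$ with the following property. For every $r\le r_1$ and every integer $l\ge1$, some randomized estimate $\hat\theta$ based on at most $Alr^{-2}$ observations satisfies*
$$\sup_{\theta\in K_r}P_\theta\{h^*(\hat\theta-\theta)>r/2\}\le2^{-l}.$$

*Proof.* Take $r\le\min(1,r_0/2)$ and use blocks of $n=\lceil4/(cr)^2\rceil$ observations. If $s,t\in K_r$ and $h^*(s-t)>r/2$, Lemma 5 gives $nh^2(s-t)\ge1$. Hence $\|P_s^n-P_t^n\|\ge1$.

For small $r$, apply Proposition 2 to $E_r$ with $\gamma=1/100$. Put $\tilde P_t=P_t^n\otimes\nu$. Let $\mathcal H$ be the class of sets $\{y:q_y\in U\}$, where $U$ is an open half-space of $\mathcal Q$. This class contains $\{q_y(s)>q_y(t)\}$, the set on which $Q_s-Q_t$ is largest. So for $s,t$ as above,
$$\sup_{V\in\mathcal H}|\tilde P_s(V)-\tilde P_t(V)|\ge\tfrac12-4\gamma>\tfrac3{10}.\tag{10}$$

The Vapnik–Chervonenkis dimension of $\mathcal H$ is bounded in terms of $k$. By the inequality of Vapnik and Chervonenkis (1971), the empirical measure of $Cl$ blocks is within $1/10$ of $\tilde P_\theta$, uniformly on $\mathcal H$, except with probability $2^{-l}$.

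Let $\hat\theta$ be the first point of a dense sequence in $K_r$ for which $\tilde P_{\hat\theta}$ is within $1/5$ of the empirical measure on $\mathcal H$. Put $\hat\theta=0$ if there is none. Outside the exceptional event such a point exists by continuity, and (10) gives $h^*(\hat\theta-\theta)\le r/2$. ∎

**Proposition 4.** *Assume (a). For every prior $\mu$ and every $\epsilon>0$, there are a number $M$ and randomized estimates $\hat\theta_n$ such that, under the joint law and for all large $n$,*
$$\Pr\{h^*(\hat\theta_n-\theta)>M/\sqrt n\}\le\epsilon.$$

*Proof.* The map $\theta\mapsto p_\theta$ is measurable and injective, so the theorem of Doob (1949) provides estimates that are consistent under the joint law. Use the first half of the sample to obtain one. Its $h^*$-error is at most $r_1$ with probability tending to one.

Fix $l$ and put $\rho_j=2^{-j}r_1$. For $j=0,\dots,J-1$, shift fresh observations so that the current estimate becomes the origin. Apply Lemma 6 to them, with $r=\rho_j$ and with $l+J-j$ in place of $l$. The final error is at most $\rho_J$, except with probability $2^{-l}+o(1)$. The number of fresh observations used is at most
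$$A\rho_J^{-2}\sum_{i\ge1}(l+i)4^{-i}\le Al\rho_J^{-2}.$$
Take the largest $J$ for which the right side is at most $n/2$. Then $\rho_J\le(8Al/n)^{1/2}$. It remains to choose $l$ with $2^{-l}<\epsilon$. ∎

*Proof that (a) implies (c).* Fix $\epsilon$, and take $M$ and $\hat\theta_n$ from Proposition 4. Define $\Sigma_n$ by
$$E_{M/\sqrt n}=\{|t|_{\Sigma_n}\le\epsilon\}.$$
Then $\Sigma_n\to0$, and $nI(\Sigma_n)$ is bounded by Lemma 2.

In the law $A_{\Sigma_n}$, replace $y=\theta+\xi$ by $y=\hat\theta_n+\xi$. Since $\|N(s,\Sigma)-N(t,\Sigma)\|\le|s-t|_\Sigma$, this changes the joint law by at most $3\epsilon$ in norm. After the replacement, $y$ is independent of $\theta$ given $x$, so the posterior is $F_{x,n}$. Lemma 1 and (5) give
$$D_n(\mu)\le D_n(G_{\Sigma_n})+4[3\epsilon+\omega(\Sigma_n)].$$
By Proposition 3, $\limsup D_n(\mu)\le12\epsilon$. ∎

*End of the proof of Theorem 1.* Clearly (c) implies (b). Let $\pi_0$ be the density proportional to $(1+|\theta|)^{-k-1}$. By Doob's theorem its posterior is consistent at some point. Hence some translate $\pi_1$ of $\pi_0$ has a posterior that is consistent at zero.

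If $\pi$ is regular at zero, then $\pi/\pi_1$ is bounded, and it is continuous and positive at zero. The posteriors for $\pi$ and $\pi_1$ therefore differ in norm by an amount that tends to zero in $P_0^n$-probability.

After a shift, it follows that the integrals in (d), for any two regular pairs $(\pi,\theta_0)$, differ by $o(1)$. Now $D_n(\pi_0)$ is the $\pi_0$-average of these integrals for the pairs $(\pi_0,\theta)$. Dominated convergence shows that (d) and (e) are each equivalent to $D_n(\pi_0)\to0$.

For the last assertion, evaluate the $\chi_k^2$ distribution function at $(T-\theta_0)'\Gamma(T-\theta_0)$. The result is a uniformly continuous function of the measure $N(T-\theta_0,\Gamma^{-1})$ in the $L_1$-norm, as one sees in standard coordinates. By the same comparison, its law is asymptotically the same for all regular pairs. Under the joint law with prior $\pi_0$ it is asymptotically uniform. It is therefore asymptotically uniform for every regular pair. ∎

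## 7. The covariance matrices

In this section $\mu$ is any absolutely continuous prior, and probabilities refer to the joint law. By Gaussian approximations we mean measures $N(T_n,\Gamma_n^{-1})$ whose expected $L_1$-distance from $F_{x,n}$ tends to zero.

**Theorem 2.** *Consider a shift model satisfying (S1) and (S2).*

*i) If Gaussian approximations exist, then, uniformly for bounded $t$,*
$$E\exp\{-t'\Gamma_nt/8\}=(1-h^2(t))^n+o(1).\tag{11}$$

*ii) Suppose they exist, and put $\vartheta(\epsilon)=\limsup_{t\to0}h(\epsilon t)/h(t)$. There are nonrandom matrices $\delta_n$ such that $\delta_n'\Gamma_n\delta_n$ and its inverse are bounded in probability if and only if $\vartheta(\epsilon)\to0$ as $\epsilon\to0$.*

*iii) Gaussian approximations with nonrandom $\Gamma_n$ exist if and only if $h(2t)/h(t)\to2$ as $t\to0$.*

*Proof.* (i) The expected affinity between $F_{x,n}$ and its translate by $t$ is exactly
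$$(1-h^2(t))^n\int\sqrt{\pi(\theta)\pi(\theta+t)}\,d\theta.$$
Replacing $F_{x,n}$ by its approximation changes this by $o(1)$, uniformly in $t$. The integral tends to one as $t\to0$. The first factor tends to zero uniformly on compact sets that exclude the origin. This gives (11).

(ii) Write $\tilde\Gamma_n=\delta_n'\Gamma_n\delta_n$, and suppose that $\tilde\Gamma_n$ and its inverse are bounded in probability. Let $t\to0$ and $n=\lfloor h^{-2}(t)\rfloor$. The left side of (11) tends to $e^{-1}$, so $\delta_n^{-1}t$ stays bounded. Applying (11) at $\epsilon t$ then shows that $\limsup nh^2(\epsilon t)$ tends to zero with $\epsilon$.

Conversely, let $\delta_n$ map the unit ball onto $E_{1/\sqrt n}$. For $|t|\le1$ we have $\limsup nh^2(\epsilon\delta_nt)\le C\vartheta^2(\epsilon)$. By (11), $\tilde\Gamma_n$ is bounded in probability.

Given $M$, choose $\epsilon$ with $\vartheta(\epsilon)<1/M$. Then $\epsilon K_{M/\sqrt n}\subset K_{1/\sqrt n}$ for large $n$. Thus Proposition 4 locates $\delta_n^{-1}\theta$, with probability as close to one as we wish, in a ball of some fixed radius $R$. A Gaussian measure whose covariance has largest eigenvalue $\lambda$ gives such a ball mass at most $R/\sqrt\lambda$. Hence $\tilde\Gamma_n^{-1}$ is bounded in probability.

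(iii) If $\Gamma_n$ is nonrandom, apply (11) at $t$ and $2t$ with $n=\lfloor h^{-2}(t)\rfloor$. This gives $nh^2(2t)\to4$.

Conversely, suppose $h(2t)/h(t)\to2$. We first verify (a), using the notation of Section 4. The parallelogram law gives
$$\int[z_x(s+t)+z_x(s-t)-2z_x(s)]^2\,m(dx)=8h^2(t)-2h^2(2t).$$
Take $s,t$ independent with law $N(0,\frac12\mathrm{Id})$, so that $s+t$ and $s-t$ are independent with law $G$. By (1) and dominated convergence, the expectation of the right side is $o(I(\Sigma))$.

If $f$ lies in the Hermite chaos of degree $j\ge1$, the squared distance from $f(s+t)+f(s-t)$ to the functions of $s$ is $2(1-2^{1-j})\|f\|_2^2$. Different degrees contribute orthogonally. If $\Pi_1$ denotes the projection orthogonal to the affine functions, we obtain
$$\int\|\Pi_1z_x\|_2^2\,m(dx)=o(I(\Sigma)).$$

The only nonnegative affine function of norm one is the constant $1$. By compactness, for every $\eta>0$ there is a $c_\eta>0$ such that $\|z_x-1\|_2>\eta$ implies $\|\Pi_1z_x\|_2\ge c_\eta$. For the other $x$ we use Lemma 3. This gives
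$$\Delta(\Sigma)\le(2+c_\eta^{-2})\int\|\Pi_1z_x\|_2^2\,m(dx)+C\eta^2I(\Sigma),$$
and (a) follows.

Let $\delta_n$ again map the unit ball onto $E_{1/\sqrt n}$. For fixed $t$ the numbers $c_n(t)=nh^2(\delta_nt)$ are bounded. For $|t|=1$ we have $h^*(\delta_nt)\ge1/\sqrt n$, so Lemma 5 gives $c_n(t)\ge c^2$.

By (11), the variable $V=\exp\{-t'\tilde\Gamma_nt/8\}$ satisfies $EV=e^{-c_n(t)}+o(1)$ and $EV^4=e^{-4c_n(t)}+o(1)$. Its variance tends to zero, so $t'\tilde\Gamma_nt-8c_n(t)\to0$ in probability. By polarization, $\tilde\Gamma_n$ differs by $o_P(1)$ from a bounded nonrandom sequence whose limit points are positive definite. That sequence may replace it. ∎

Part (iii) covers quadratic mean differentiability with nonsingular information. It also covers the almost smooth case $h^2(t)\sim ct^2\log(1/|t|)$ of Ibragimov and Has'minskii (1981). The connection between the exponent two and Gaussian local limits is familiar from that work and from Strasser (1985).

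## 8. Regression and mixed normal limits

Let one observation be $(Z,Y)$, where $Y=Z'\theta+e$. Assume that the law of $Z$ is not carried by a proper linear subspace, and that $e$ is independent of $Z$ and has density $f$. This is a shift model for the action $\tau_\theta(z,y)=(z,y+z'\theta)$, and (S1) and (S2) hold.

**Theorem 3.** *Suppose that $f$ has finite Fisher information. The statements of Theorem 1 hold if and only if either $f$ is normal or*
$$\Pr\{Z'\Sigma Z>1\}=o\big(E\min(1,Z'\Sigma Z)\big)\quad\text{as }\Sigma\to0.\tag{12}$$

For $k=1$, condition (12) is Lévy's condition $z^2\Pr\{|Z|>z\}=o(E[Z^2;|Z|\le z])$ as $z\to\infty$.

*Proof.* Let $I_f$ and $\Delta_f$ refer to the location family of $f$ on the line. Given $Z$, an observation updates only the law of $Z'\theta$. With $V=Z'\Sigma Z$, we therefore have
$$I(\Sigma)=EI_f(V),\qquad\Delta(\Sigma)=E\Delta_f(V).$$
If $f$ is normal, then $\Delta=0$. Suppose it is not.

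Finite Fisher information gives $h^2(t)\sim ct^2$ for the location family. So $I_f(v)$ lies between two positive multiples of $\min(1,v)$. By Theorem 2(iii) and Theorem 1, $\Delta_f(v)=o(v)$ as $v\to0$.

For this family $D_1(G_1)>0$, since a Gaussian posterior would force $f$ to be normal. For $v>1$, write a $G_v$-distributed parameter as $y+\xi$, with $y\sim G_{v-1}$ and $\xi\sim G_1$ independent, and reveal $y$. The argument for (6) gives
$$D_1(G_1)\le4D_1(G_v)\le C\Delta_f(v)^{1/2}.$$
Thus $\Delta_f$ is bounded away from zero on $(1,\infty)$, and (12) is necessary.

Conversely, (12) applied to $\Sigma/\eta$ gives $\Pr\{V>\eta\}=o(I(\Sigma))$ for every $\eta\in(0,1)$. Moreover,
$$\Delta(\Sigma)\le\Pr\{V>\eta\}+E\min(1,V)\,\sup_{v\le\eta}\Delta_f(v)/v.$$
This proves (a). ∎

Two examples with $k=1$ and standard normal errors are instructive. In both, the log likelihood is exactly quadratic, with curvature $\sum Z_i^2$.

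First let $\Pr\{|Z|>z\}=1/\log z$ for large $z$. Then
$$h^2(t)=E[1-e^{-t^2Z^2/8}]\sim1/\log(1/|t|),$$
so $\vartheta(\epsilon)=1$ for every $\epsilon>0$. The Bernstein–von Mises theorem holds, but by Theorem 2(ii) no normalization satisfies (B2).

Next let $Z$ be Cauchy. Then $n^{-2}\sum Z_i^2$ converges in law to a positive stable variable of index $1/2$. The model is LAMN at every $\theta$ with rate $1/n$, and its limiting information is not constant. This elementary example answers Le Cam's closing question.

Le Cam observed that every infinitely divisible information matrix can be obtained from a triangular array. For a fixed i.i.d. model the possibilities are narrower. Consider an arbitrary family $\{p_\theta\}$, not necessarily a shift model. Call it LAMN at $\theta_0$ with information $\Gamma$ if there are invertible matrices $\delta_n\to0$ such that, for every bounded sequence $t_n$,
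$$\log\frac{dP^n_{\theta_0+\delta_nt_n}}{dP^n_{\theta_0}}=t_n'S_n-\tfrac12t_n'J_nt_n+o_P(1),\qquad(S_n,J_n)\Rightarrow(\Gamma^{1/2}\xi,\Gamma)$$
under $P_{\theta_0}^n$. Here $J_n$ is symmetric, $\Gamma$ is almost surely positive definite, and $\xi$ is an independent standard normal vector.

**Theorem 4.** *A random positive definite matrix $\Gamma$ is the information of some i.i.d. LAMN model if and only if, for every $m$, there is a nonrandom invertible $A_m$ such that the sum of $m$ independent copies of $\Gamma$ has the law of $A_m'\Gamma A_m$. Every such $\Gamma$ is obtained from a shift model with $\Delta=0$.*

For $k=1$, these are the positive constants and the positive strictly stable laws of index less than one.

*Proof.* Necessity is a convergence of types argument, in the manner of Strasser (1985). Let $V_n(u)$ be minus the sum of the log likelihood ratios at $\theta_0+u$ and $\theta_0-u$. Then $V_n(\delta_nt_n)=t_n'J_nt_n+o_P(1)$, and $V_{mn}$ is a sum of $m$ independent copies of $V_n$. Put $B_n=\delta_{mn}^{-1}\delta_n$. Whenever $t_n$ and $B_nt_n$ are both bounded,
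$$(B_nt_n)'J_{mn}(B_nt_n)=t_n'\big(J_n^{(1)}+\dots+J_n^{(m)}\big)t_n+o_P(1).\tag{13}$$

If $B_n$ were unbounded, then along a subsequence we could take $t_n\to0$ with $|B_nt_n|=1$. This contradicts (13), because $\Gamma$ is positive definite. The same argument shows that $B_n^{-1}$ is bounded. Let $A_m$ be a limit point of $B_n$. Polarization in (13) gives the required identity in law.

Conversely, observe $(\Gamma,Y)$, where $Y$ is $N(\theta,\Gamma^{-1})$ given $\Gamma$. This is a shift model in which Gaussian priors are exactly conjugate. Take $\delta_n=A_n^{-1}$. The expansion holds with no remainder, $J_n=\delta_n'(\sum_{i\le n}\Gamma_i)\delta_n$ has the law of $\Gamma$, and $S_n$ is $N(0,J_n)$ given $J_n$. The least eigenvalue of $\sum_{i\le n}\Gamma_i$ tends to infinity, so $\delta_n\to0$. ∎
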